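# An Exponential Statistical Query Lower Bound for Centered Gaussian Mixtures via a Harnack Inequality

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Gaussian mixture is centered if all its components have mean zero, so that they differ only in covariance. The known hard instances for learning Gaussian mixtures depend on differences between means, and several algorithms get around them for classes of centered mixtures. We show that general centered mixtures are nevertheless exponentially hard to learn in the statistical query model. With $k=\mathrm{poly}(d)$ components in $\mathbb R^d$ and polynomially bounded condition numbers, reaching total variation error $0.99$ requires $2^{\Omega(d)}=2^{k^{\Omega(1)}}$ queries or tolerance $2^{-\Omega(d)}$. Polynomially many observations suffice for the same task, and to our knowledge no superpolynomial lower bound was known. The main step is a Harnack inequality for Gaussian expectations, viewed as functions of the covariance matrix. By duality, it shows that polynomially many extra components, all with positive weights, can cancel the detectable trace of a hidden direction.

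## 1. Introduction

Gaussian mixtures are a basic model for heterogeneous data. A mixture of $k$ Gaussians in $\mathbb R^d$ can be learned to total variation error $\epsilon$ from $\tilde O(kd^2/\epsilon^2)$ observations (Ashtiani et al., 2018), and in polynomial time when $k$ is fixed (Moitra and Valiant, 2010; Bakshi et al., 2022). When $k$ grows, the problem appears intractable. Diakonikolas, Kane and Stewart (2017) proved a $d^{\Omega(k)}$ lower bound for statistical query (SQ) algorithms, and Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022) gave reductions from lattice problems. These results use "parallel pancakes". The components are displaced along a secret direction and made thin in that direction, so that the two effects cancel in all low-order moments.

This device is unavailable when the components differ only in covariance. Such *centered* mixtures include the standard models of subspace clustering and mixed linear regression, and the results about them have been positive. Smoothed and non-degenerate instances can be learned efficiently (Ge, Huang and Kakade, 2015; Garg, Kayal and Saha, 2020). Anderson et al. (2024) cluster any well-separated centered mixture in time $\mathrm{poly}(d)$ times a function of the smallest weight, which avoids the $d^{\Omega(k)}$ barrier. For mixed regression with standard Gaussian covariates, the dependence on $k$ has fallen from subexponential (Chen, Li and Song, 2020) to quasi-polynomial (Diakonikolas and Kane, 2020) and then to polynomial (Diakonikolas and Kane, 2025; Cao, Qi and Wang, 2026). It has remained open whether all centered mixtures can be learned in time polynomial, or even quasi-polynomial, in $d$ and $k$.

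A simple example suggests that they can. Suppose we try to hide a unit vector $v$ in a mixture of the distributions $N(0,I+\tau vv^T)$, with $\tau$ random. Along a direction $u$, the excess variance is $\mathbb E(\tau)\langle u,v\rangle^2$ and the fourth cumulant is $3\operatorname{Var}(\tau)\langle u,v\rangle^4$. Four moments therefore expose $v$ unless $\tau\equiv0$. Diakonikolas and Kane (2020) use positivity of this kind to confine the parameters of several models to a small explicit set.

We answer the question negatively for SQ algorithms. Section 2 states a lower bound of $2^{k^{\Omega(1)}}$, which holds even for total variation error $0.99$. It also holds for classification between two centered mixtures.

The hard mixtures are constructed in Section 3. Most of their mass lies on a fan of thin components, tilted slightly towards a secret direction. The fine structure of the fan is invisible to statistical queries, but the tilt is visible. We cancel the tilt with a small amount of additional mass. This is possible because one fixed centered mixture can have exponentially many very different approximate representations, each with polynomially many components.

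Section 4 establishes that fact in its dual form, as a Harnack inequality. The inequality concerns bounded functions whose expectation is nonnegative under every Gaussian in a certain family. If these expectations are small for components with sparse regression vectors, they are also small for components with dense ones. All proofs are in the supplementary material at the end of the paper.

## 2. Learning Centered Mixtures

A centered mixture is a distribution $p=\sum_{i=1}^k w_iN(0,\Sigma_i)$ on $\mathbb R^d$, with $w_i\ge0$ and $\sum_iw_i=1$. We identify distributions with their densities and write $Pf=\int f\,dP$. The total variation distance between $P$ and $Q$ is $\|P-Q\|_1/2$. All statements are for sufficiently large $d$.

### 2.1 Statistical Queries

A *query* is a measurable function $f$ with $|f|\le1$. An SQ algorithm with tolerance $\tau$ (Kearns, 1998; Feldman et al., 2017) accesses $p$ through an oracle, which answers a query $f$ with any number within $\tau$ of $pf$. The algorithm may be adaptive and randomized, and its computation is unrestricted. It may output any distribution.

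The lower bound holds under two restrictions on $p$, in which $C_*$ is a sufficiently large absolute constant.

**Condition 1.** The number of components is at most $d^{C_*}$.

**Condition 2.** The eigenvalues of every $\Sigma_i$ lie in $[d^{-C_*},d^{C_*}]$.

### 2.2 The Lower Bound

**Theorem 1.** *Consider an SQ algorithm that makes at most $2^{d/6}$ queries with tolerance $2^{-d/6}$. There are a centered mixture $p$ satisfying Conditions 1–2 and a valid oracle for $p$ such that, with probability $1-o(1)$, the output is at total variation distance more than $0.99$ from $p$.*

Appending independent standard normal coordinates gives the bound in terms of $k$. For some absolute $c>0$, learning centered $k$-mixtures in any dimension $d\ge k^c$ requires $2^{\Omega(k^c)}$ queries or tolerance $2^{-\Omega(k^c)}$. Theorem 1 follows from the existence of many mixtures that are almost mutually singular but answer queries alike.

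**Theorem 2.** *There are centered mixtures $p_0$ and $p_v$, $v\in V$, with $|V|=2^{d-2}$, that satisfy Conditions 1–2 and have the following properties.*

*(a) Any two of them are at total variation distance $1-o(1)$, uniformly over pairs.*

*(b) Every query $f$ satisfies $|V|^{-1}\sum_{v\in V}|p_vf-p_0f|\le2^{-2d/5}$.*

Knowing the class labels does not help when each class is a centered mixture.

**Proposition 1.** *Let two equally likely classes have distributions $p_v$ and $p_0$, with $v$ uniform on $V$. The Bayes risk is $o(1)$. However, for a suitable valid oracle on labeled observations, every algorithm with the query budget and tolerance of Theorem 1 outputs a classifier of risk at least $1/2-2^{-d/6}$, with probability $1-o(1)$.*

**Remark 1.** Under Conditions 1–2, a Scheffé tournament over a grid of parameters (Devroye and Lugosi, 2001) learns to any constant error with $2^{\mathrm{poly}(d)}$ queries. The SQ complexity of this class is therefore $2^{d^{\Theta(1)}}$. We have not optimized $C_*$, and it is large.

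**Remark 2.** A centered Gaussian is a linear regression of one coordinate on the others. Thus Theorem 1 applies to mixed linear regression in which each component has its own design covariance and noise level. Cao, Qi and Wang (2026) give a polynomial-time algorithm when the design is standard Gaussian and the noise level is common.

**Remark 3.** Our components are not pairwise well separated, and some weights may be very small. We do not obtain a lower bound for the separated clustering problem of Anderson et al. (2024), or a reduction from a cryptographic assumption.

## 3. Construction of the Hard Mixtures

Put $n=d-2$ and write points of $\mathbb R^d$ as $(x,y,z)\in\mathbb R^n\times\mathbb R\times\mathbb R$. Let $V$ consist of $2^n$ unit vectors in $\mathbb R^n$ at pairwise distances at least $1/4$. Such a set exists by a volume comparison. We use the parameters
$$
T=n^7,\qquad S=2n,\qquad R=n^{C_R},\qquad H=n^{C_H},\qquad \Delta=n^4/H .
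$$
The absolute constant $C_R\ge2$ is chosen in Theorem 3. The absolute constant $C_H\ge8$ is chosen afterwards, in Theorem 4.

### 3.1 A Fan of Thin Components

Let $X\sim N(0,I_n)$ and $g,\alpha,\alpha',\varepsilon,\varepsilon'\sim N(0,1)$ be independent. For $v\in V\cup\{0\}$, let $Q_v$ be the law of
$$
\bigl(X,\ \ T\langle v,X\rangle+Hg\alpha'+\varepsilon,\ \ Hg\alpha+\varepsilon'\bigr). \tag{3.1}
$$
This is a continuous centered mixture in two ways. Given $g$, the pair $(Hg\alpha',Hg\alpha)$ is a spherical Gaussian. Given $(\alpha,\alpha')$, it is a Gaussian on a line of slope $\alpha'/\alpha$.

We now restrict the slopes to the grid $\Delta\mathbb Z$. Let $\tilde Q_v$ be the law of (3.1) when, given $\alpha$, the variable $\alpha'$ takes values in $\Delta\alpha\mathbb Z$ with probabilities proportional to $e^{-\alpha'^2/2}$. Conditioning on $(\alpha,\alpha')$ shows that $\tilde Q_v$ is still a mixture of centered Gaussians.

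**Proposition 2.** *Fix any $C_H\ge8$.*

*(a) There are events $E_v$ such that $\tilde Q_v(E_v)=1-o(1)$, while $Q_0(E_v)=o(1)$ and $\tilde Q_{v'}(E_v)=o(1)$, uniformly over distinct $v,v'\in V$.*

*(b) Every query $f$ satisfies $|V|^{-1}\sum_{v\in V}|\tilde Q_vf-Q_vf|\le H2^{-n/2}$.*

Given $z$, the periodic structure of $\tilde Q_v$ is of the kind used by Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021), and part (b) is the usual near-orthogonality argument. The proposition does not yet give a lower bound, because $Q_v$ itself reveals $v$ through the covariance of $x$ and $y$.

### 3.2 A Correction via Convex Duality

We would like to add $Q_0-Q_v$ to $\tilde Q_v$, but a mixture cannot have negative weights. Instead, we find centered mixtures $\Pi$ and $\Pi_v$, with $\Pi$ independent of $v$, such that
$$
\|\Pi_v-\Pi-(n-1)(Q_0-Q_v)\|_1\le 2^{2-n}. \tag{3.2}
$$
We then set
$$
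p_v^\circ=\tfrac1n\Pi_v+(1-\tfrac1n)\tilde Q_v,\qquad p_0^\circ=\tfrac1n\Pi+(1-\tfrac1n)Q_0 . \tag{3.3}
$$
Up to an exponentially small error, $p_v^\circ-p_0^\circ=(1-\frac1n)(\tilde Q_v-Q_v)$, and Proposition 2(b) applies to this difference.

The components of $\Pi$ and $\Pi_v$ are regressions with diagonal designs. For $1\le a\le n$, let
$$
A_{a,h}=\operatorname{diag}(R^{-1},\dots,R^{-1},h,1,\dots,1),
$$
with $h$ in position $a$. These matrices connect $A_{1,1}=I$ to $A_{n,1/R}=I/R$ one coordinate at a time, since $A_{a,1/R}=A_{a+1,1}$. Let $P(a,h,s,c,\beta)$ be the law on $\mathbb R^{n+1}$ of
$$
\bigl(\sqrt s\,X,\ \sqrt c\,(\langle\beta,X\rangle+\varepsilon)\bigr),\qquad X\sim N(0,A_{a,h}),\quad\varepsilon\sim N(0,1), \tag{3.4}
$$
where $X$ and $\varepsilon$ are independent. For $u\in\mathbb R^n$, let $\mathcal F(u)$ consist of all $P(a,h,s,c,\gamma u+\lambda e_a)$ with
$$
1\le a\le n,\quad R^{-1}\le h\le S,\quad 8^{-n}\le s\le1,\quad 1\le c\le8^n,\quad|\gamma|\le T,\quad|\lambda|\le R^3. \tag{3.5}
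$$
Here $e_a$ is the $a$th standard basis vector. To include the coordinate $z$, put
$$
\mathcal G(u)=\{P\otimes N(0,c'):P\in\mathcal F(u),\ 1\le c'\le2^n\}.
$$
Finally, let $\mathcal U$ be the set of sums of at most seven vectors $\pm e_i$, with repetitions allowed. The families $\mathcal F_0=\bigcup_{u\in\mathcal U}\mathcal F(u)$ and $\mathcal G_0=\bigcup_{u\in\mathcal U}\mathcal G(u)$ do not depend on $v$.

## 4. Theoretical Properties of the Construction

We first record that Gaussian families with few parameters are well approximated by polynomials. Consider a family $\{P_\theta\}$ of centered Gaussians in dimension at most $d$, indexed by a box in $\mathbb R^r$, where $r\le6$. For $K\ge1$, call the family *$K$-regular* if the following hold after one invertible linear change of coordinates and an affine rescaling of the box to $[0,1]^r$:

- the covariance $\Sigma(\theta)$ is a polynomial of degree at most 6, with coefficients of operator norm at most $K$;
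- $\Sigma(\theta)\succeq K^{-1}I$ on $[0,1]^r$.

**Lemma 1.** *There is an absolute constant $C$ such that every $K$-regular family has the following properties.*

*(a) There are functions $\bar P_\theta$, piecewise polynomial in $\theta$ and lying in one subspace of $L^1$ of dimension at most $(Cn^2K^2)^r$, such that $\|P_\theta-\bar P_\theta\|_1\le4^{-n}$.*

*(b) Suppose the index set is an interval of length at least one. For a query $f$, put $\phi(\theta)=P_\theta f$. Then, for $j\le8$,*
$$
\sup|\phi^{(j)}|\le(Cn^3K^2)^j\bigl(\sup|\phi|+4^{-n}\bigr).
$$

The next lemma is where nonnegativity enters. It lets us lower the variance of one coordinate at very little cost, provided that we average over the variance of another.

**Lemma 2.** *Let $f$ be a query on $\mathbb R^2$ and put $\Psi(W)=N(0,W)f$. Let $0<h_0<S$ and $\Lambda>0$. Suppose that $\Psi(W)\ge0$ whenever $\operatorname{diag}(h_0,1)\preceq W\preceq\operatorname{diag}(S,1+\Lambda)$. Define $\rho(t)=\sqrt{t(1-t/\Lambda)}$ and*
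$$
G(h)=\int_0^\Lambda\Psi\bigl(\operatorname{diag}(h+(S-h)t/\Lambda,\ 1+t)\bigr)\rho(t)\,dt .
$$
*Then $(S-h)^{3/2}G(h)$ is nonincreasing on $[h_0,S)$.*

**Remark 4.** The function $\Psi$ solves a wave equation in the three entries of $W$. The identity behind Lemma 2 is a mean value formula of the classical type due to Ásgeirsson (1937).

Lowering a variance from $1$ to $1/R$ costs a factor of at most $(1-1/S)^{-3/2}$. Since $S=2n$, doing so in all $n$ coordinates costs only a constant factor. This leads to the main inequality.

**Theorem 3.** *There is an absolute constant $C_R$ for which the following holds. Let $v$ be a unit vector, and let $f$ be a query on $\mathbb R^{n+1}$ with $Pf\ge0$ for all $P\in\mathcal F(v)$. Then, for $1\le c\le2^n$ and $|\gamma|\le T$,*
$$
P(1,1,1,c,\gamma v)f\ \le\ R^{10}\Bigl(\sup_{P\in\mathcal F_0}|Pf|+2^{-n}\Bigr).
$$

The right-hand side does not involve $v$, and the factor $R^{10}$ is polynomial in $n$. Duality turns this inequality into the correction required in Section 3.2.

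**Theorem 4.** *There are an absolute constant $C_H$ and a finite mixture $\Pi$ of members of $\mathcal G_0$ with the following property. For every $v\in V$, some finite mixture $\Pi_v$ of members of $\mathcal G_0\cup\mathcal G(v)$ satisfies (3.2).*

**Remark 5.** Obtaining a hard distribution from an inequality for nonnegative test functions is a familiar step in moment matching; see, for example, Diakonikolas et al. (2021). Here the test function may change sign, and only its expectations under certain centered Gaussians are nonnegative. Theorem 3 shows that this weaker property is enough.

## Supplementary Materials

### S1. Proof of Lemma 1

Work in the normalized coordinates and fix $\theta_0\in[0,1]^r$. Take $\varrho=1/(C'nK^2)$, with $C'$ a large absolute constant. For complex $\theta$ with $\|\theta-\theta_0\|_\infty\le4\varrho$, the matrix $\Sigma=\Sigma(\theta_0)^{-1/2}\Sigma(\theta)\Sigma(\theta_0)^{-1/2}$ satisfies $\|\Sigma-I\|\le1/(8d)$. Hence
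$$
|\det\Sigma|\ge7/8,\qquad \operatorname{Re}\Sigma^{-1}\succeq\bigl(1-\tfrac1{7d}\bigr)I .
$$
The formula for the Gaussian density therefore extends holomorphically to these $\theta$, with $L^1$ norm at most $2$.

Apply Cauchy's estimate on complex lines through $\theta_0$. When $\|\theta-\theta_0\|_\infty\le\varrho$, the homogeneous Taylor term of degree $i$ has $L^1$ norm at most $2\cdot4^{-i}$. Thus the Taylor polynomial of degree $n$ has error at most $4^{-n}$ there. It has at most $(n+1)^r$ coefficients. Partitioning $[0,1]^r$ into cubes of side at most $\varrho$ proves (a).

For (b), let $\pi$ be the degree-$n$ Taylor polynomial of $\phi$ at $\theta_0$. Let $J\subset[0,1]$ be an interval of length $\varrho$ containing $\theta_0$. Markov's inequality for derivatives of polynomials, applied $j$ times, gives
$$
|\phi^{(j)}(\theta_0)|=|\pi^{(j)}(\theta_0)|\le(2n^2/\varrho)^j\sup_J|\pi|\le(2n^2/\varrho)^j(\sup|\phi|+4^{-n}).
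$$
Returning to an interval of length at least one does not increase the derivatives. ∎

We apply the lemma to four kinds of families.

- **(F1)** For $\|u\|\le7$, the family $\gamma\mapsto P(a,h,s,c,\gamma u)$, $|\gamma|\le T$, is $n^{O(1)}$-regular, with an exponent independent of $C_R$. To see this, standardize $X$, divide $y$ by $\sqrt c$, and use $\|A_{a,h}^{1/2}u\|\le7\sqrt S$.
- **(F2)** Vary only the variance of $X_a$, or only that of $\varepsilon$, in (3.4), over a subinterval of $[1/K,K]$. This family is a fixed linear image of $N(0,\operatorname{diag}(I,\theta))$, so it is $K$-regular.
- **(F3)** For $\|u\|\le7$, the set $\mathcal G(u)$ is a union of $O(n^4)$ families that are $R^{O(1)}$-regular. Fix $a$, restrict $s,c,c'$ to dyadic intervals, and rescale $x,y,z$. The parameters are then $h,\sqrt s,\sqrt c,c',\gamma,\lambda$.
- **(F4)** The laws of (3.1) given $(\alpha,\alpha')\in[-n,n]^2$ form an $H^{O(1)}$-regular family. Their covariance eigenvalues lie in $[H^{-3},H^3]$.

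### S2. Proof of Lemma 2

Give the symmetric $2\times2$ matrices the measure $dU=dU_{11}\,dU_{12}\,dU_{22}$, and let $\mathcal D=\{U:0\preceq U\preceq I\}$. The slice of $\mathcal D$ at $U_{11}=\tau$ has area
$$
\int_0^1 2\sqrt{\min\{\tau\sigma,(1-\tau)(1-\sigma)\}}\,d\sigma=\tfrac43\sqrt{\tau(1-\tau)} .
$$
Both $\mathcal D$ and $dU$ are invariant under conjugation by rotations. Hence, for every $\xi\in\mathbb R^2$,
$$
\int_{\mathcal D}e^{-\xi^TU\xi/2}\,dU=\int_{\mathcal D}e^{-U_{11}\|\xi\|^2/2}\,dU .
$$
Uniqueness of Fourier transforms gives the identity of measures
$$
\int_{\mathcal D}N(0,U)\,dU=\tfrac43\int_0^1N(0,\tau I)\sqrt{\tau(1-\tau)}\,d\tau .
$$

Put $D=\operatorname{diag}(S-h,\Lambda)$. Push both sides forward by $D^{1/2}$, convolve with $N(0,\operatorname{diag}(h,1))$, and integrate $f$. The map $U\mapsto\operatorname{diag}(h,1)+D^{1/2}UD^{1/2}$ has Jacobian $\{(S-h)\Lambda\}^{3/2}$. Substituting $t=\Lambda\tau$, we obtain
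$$
\int_{\operatorname{diag}(h,1)\preceq W\preceq\operatorname{diag}(S,1+\Lambda)}\Psi(W)\,dW=\tfrac43(S-h)^{3/2}G(h).
$$
The integrand on the left is nonnegative, and the domain shrinks as $h$ increases. ∎

### S3. Proof of Theorem 3

In this proof, $\lesssim$ hides a factor $n^{O(1)}$ whose exponent does **not** depend on $C_R$. Write
$$
\phi(a,h,s,c,\beta)=P(a,h,s,c,\beta)f,\qquad B=\sup_{P\in\mathcal F_0}|Pf|+2^{-n}.
$$
Define
$$
w(s,c)=1+2^{-n}c/s,\qquad M=\sup\frac{\phi(a,h,s,c,\gamma v)}{w(s,c)},
$$
where the supremum is over the ranges (3.5). Then $0\le M\le1$. We shall bound $M$ by a multiple of $B$ plus a small multiple of $M$.

**Step 1: small regression vectors.** Fix $a,h,s,c$ and regard $\phi$ as a smooth function of $\beta$. By (F1) and Lemma 1(b), its directional derivatives satisfy $|\partial_u^j\phi(0)|\lesssim B$ for $u\in\mathcal U$ and $j\le7$. The polarization identity
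$$
\partial_{i_1}\cdots\partial_{i_j}=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\,\partial^j_{\sigma_1e_{i_1}+\dots+\sigma_je_{i_j}}
$$
extends this bound to all partial derivatives of order at most seven. Hence $|\partial_v^j\phi(0)|\lesssim B$ for $j\le7$.

On the segment $\{\gamma v:|\gamma|\le T\}$ we have $0\le\phi\le w(s,c)M$. Lemma 1(b) then gives $|\partial_v^8\phi|\lesssim w(s,c)M+4^{-n}$ on this segment. By Taylor's theorem, throughout the ranges (3.5),
$$
\phi(a,h,s,c,\gamma v)\lesssim B+\gamma^8w(s,c)M. \tag{S.1}
$$

**Step 2: increasing the noise.** Fix $s,c,\gamma$ in the ranges (3.5), with $c/s\le4^n$. Put $M_*=w(s,c)M$ and $\Lambda=R^4$. For $h\in[1/R,S]$ and $t\in[0,\Lambda]$, define
$$
\psi_a(h,t)=\phi\bigl(a,h,s,c(1+t),\gamma v/\sqrt{1+t}\bigr).
$$
This is the expectation of $f$ under (3.4), with $\beta=\gamma v$ and the variance of $\varepsilon$ raised to $1+t$. For large $n$ we have $c(1+\Lambda)\le8^n$ and $s/R\ge8^{-n}$. All scale parameters used below therefore satisfy (3.5).

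Since $w(s,c(1+t))\le(1+t)w(s,c)$, inequality (S.1) gives
$$
0\le\psi_a(h,t)\lesssim B+(1+t)^{-3}M_* .
$$
By Lemma 1(b) and (F2) with $K=R$,
$$
|\partial_h\psi_a(h,t)|\lesssim R^2\{B+(1+t)^{-3}M_*\}. \tag{S.2}
$$
Because $A_{n,1/R}=I/R$, we also have
$$
\psi_n(1/R,t)=\phi\Bigl(1,1,\frac sR,c(1+t),\frac{\gamma v}{\sqrt{R(1+t)}}\Bigr)\lesssim B+R^{-3}(1+t)^{-3}M_*. \tag{S.3}
$$
Here we used (S.1) and $w(s/R,c(1+t))\le R(1+t)w(s,c)$.

**Step 3: shrinking the design.** With $\rho$ as in Lemma 2, put
$$
F_a(h)=\int_0^\Lambda\psi_a(h,t)\rho(t)\,dt,\qquad G_a(h)=\int_0^\Lambda\psi_a\bigl(h+(S-h)t/\Lambda,\,t\bigr)\rho(t)\,dt .
$$
Let $\mathcal E=\sup_{a,h}|F_a(h)-G_a(h)|$. By (S.2) and $\int_0^\infty t^{3/2}(1+t)^{-3}dt<\infty$,
$$
\mathcal E\lesssim\frac{R^2}{\Lambda}\int_0^\Lambda t^{3/2}\{B+(1+t)^{-3}M_*\}\,dt\lesssim R^8B+R^{-2}M_*. \tag{S.4}
$$
By (S.3), $F_n(1/R)\lesssim R^6B+R^{-3}M_*$.

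We apply Lemma 2, with $h_0=1/R$, to the pair $(X_a,\varepsilon)$ in (3.4), after averaging $f$ over the other coordinates of $X$. To check the hypothesis, let this pair have covariance $W$, where $\operatorname{diag}(1/R,1)\preceq W\preceq\operatorname{diag}(S,1+\Lambda)$. Regressing $\varepsilon$ on $X_a$ gives the slope and residual variance
$$
\lambda=W_{12}/W_{11},\qquad \sigma^2=W_{22}-W_{12}^2/W_{11}.
$$
They satisfy $|\lambda|\le\sqrt{R(1+\Lambda)}\le R^3$ and $1\le\sigma^2\le1+\Lambda$. The resulting law is
$$
P\bigl(a,W_{11},s,c\sigma^2,(\gamma v+\lambda e_a)/\sigma\bigr)\in\mathcal F(v),
$$
so the expectation of $f$ under it is nonnegative.

Lemma 2 now gives $G_a(h)\le(1-h/S)^{-3/2}G_a(1/R)$. Consequently,
$$
F_a(h)\le(1-h/S)^{-3/2}\{F_a(1/R)+2\mathcal E\},\qquad 1/R\le h<S. \tag{S.5}
$$
We have $F_a(1/R)=F_{a+1}(1)$ for $a<n$, and $(1-1/S)^{-3n/2}\le3$. Iterating (S.5) with $h=1$ therefore yields
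$$
F_a(1/R)\le3\{F_n(1/R)+2n\mathcal E\}.
$$
One more application of (S.5), together with (S.4), gives
$$
F_a(h)\lesssim(1-h/S)^{-3/2}(R^8B+R^{-2}M_*). \tag{S.6}
$$

**Step 4: from averages to values.** Let $m$ be the maximum of $\psi_a$ on $[1/R,S]\times[0,1]$, attained at $(h_*,t_*)$. We claim that
$$
m\lesssim R^8B+R^{-2}M_*. \tag{S.7}
$$
This is immediate if $m\le2^{-n}$, so assume otherwise.

By Lemma 1(b) and (F2) with $K=2$, we have $|\partial_t\psi_a|\lesssim m$ on this rectangle. Taking $K=S$ gives $|\partial_h\psi_a|\lesssim m$ on $[1,S]\times[0,1]$. Hence there is $\delta\le1/2$, with $1/\delta\lesssim1$, such that for $h_1=\min(h_*,S-\delta)$ we have $\psi_a(h_1,t)\ge m/2$ on a subinterval of $[0,1]$ of length $\delta$.

Since $\psi_a\ge0$ everywhere and $\rho(t)\ge\sqrt{t/2}$ on $[0,1]$, it follows that $F_a(h_1)\ge m\delta^{3/2}/5$. Now (S.6) proves (S.7).

**Step 5: conclusion.** We have $\phi(a,h,s,c,\gamma v)=\psi_a(h,0)\le m$. Dividing (S.7) by $w(s,c)\ge1$ bounds the ratio defining $M$ whenever $c/s\le4^n$. When $c/s>4^n$, that ratio is at most $2^{-n}\le B$. Thus
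$$
M\le n^{C_0}(R^8B+R^{-2}M)
$$
for an absolute constant $C_0\ge1$ that does not depend on $C_R$.

Choose $C_R=C_0+1$. The coefficient of $M$ on the right is then at most $1/2$, so $M\le R^9B$. The theorem follows because $w(1,c)\le2$ for $c\le2^n$. ∎

### S4. Proof of Theorem 4

**The background mixture.** By (F3) and Lemma 1(a), each $P\in\mathcal G_0$ is within $4^{-n}$ of a function $\bar P$ in one space of dimension $N\le n^{O(1)}$. The functions $\bar P$ form a bounded set. Choose among them a basis $\bar P_1,\dots,\bar P_\ell$ of their span whose determinant has at least half the supremal absolute value. This is the barycentric spanner construction (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $\bar P$ is a combination of the $\bar P_i$ with coefficients in $[-2,2]$.

Put $\Pi=\ell^{-1}\sum_iP_i$. If a query $f$ has nonnegative expectations on $\mathcal G_0$, then
$$
\sup_{P\in\mathcal G_0}Pf\le2N\,\Pi f+(2N+1)4^{-n}\le2N\,\Pi f+2^{-n}. \tag{S.8}
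$$

**The effect of the tilt.** Suppose that $f$ has nonnegative expectations on $\mathcal G_0\cup\mathcal G(v)$. For $1\le c\le2^n$, put
$$
\phi_c(\gamma)=\{P(1,1,1,c,\gamma v)\otimes N(0,c)\}f .
$$
Average $f$ over $z\sim N(0,c)$, and apply Theorem 3 and (S.8). This gives $0\le\phi_c\le n^{O(1)}(\Pi f+2^{-n})$ on $[-T,T]$. By Lemma 1(b) and (F1),
$$
|\phi_c(T/\sqrt c)-\phi_c(0)|\le n^{C_1}c^{-1/2}(\Pi f+2^{-n}).
$$
The absolute constant $C_1\ge2$ does not depend on $C_H$, because $H$ does not enter the definition of these families.

Given $g$, the law of (3.1) is $P(1,1,1,c,Tv/\sqrt c)\otimes N(0,c)$, where $c=1+H^2g^2$. Splitting at $|g|=H^{-1/2}$ shows that $\mathbb E\,c^{-1/2}\le2H^{-1/2}$. Also, $\Pr(c>2^n)\le4^{-n}$. Taking $C_H=2C_1+4$, we obtain
$$
(n-1)|Q_vf-Q_0f|\le\Pi f+2^{-n}. \tag{S.9}
$$

**Duality.** Let $\mathcal C\subset L^1$ be the cone of finite nonnegative combinations of members of $\mathcal G_0\cup\mathcal G(v)$. Put $q=\Pi+(n-1)(Q_0-Q_v)$. The Hahn–Banach theorem gives
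$$
\inf_{q'\in\mathcal C}\|q-q'\|_1=\sup\{-qf:\ |f|\le1,\ q'f\ge0\text{ for all }q'\in\mathcal C\}.
$$
By (S.9), the right-hand side is at most $2^{-n}$. Choose $q'\in\mathcal C$ within $2^{1-n}$ of $q$, and normalize it to obtain $\Pi_v$. Since $q$ has total mass one, normalization moves $q'$ by at most $2^{1-n}$. This proves (3.2). ∎

### S5. Proof of Proposition 2

Condition on $\alpha\ne0$ and put $\delta=\Delta|\alpha|$. For the discrete variable $\alpha'$ and real $\omega$, Poisson summation gives
$$
\mathbb Ee^{\mathrm i\omega\alpha'}=\frac{\sum_{j\in\mathbb Z}e^{-(\omega-2\pi j/\delta)^2/2}}{\sum_{j\in\mathbb Z}e^{-(2\pi j/\delta)^2/2}} . \tag{S.10}
$$
It also shows that $\sum_je^{-(\delta j-\omega)^2/2}$ is largest at $\omega=0$. Hence $\mathbb Ee^{\omega\alpha'}\le e^{\omega^2/2}$ and $\Pr(|\alpha'|>t)\le2e^{-t^2/2}$.

**Part (a).** Define
$$
E_v=\bigl\{|z|\ge H/n,\ \ \operatorname{dist}(y-T\langle v,x\rangle,\ \Delta z\mathbb Z)\le n^2\bigr\}.
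$$
Under $\tilde Q_v$, the slope $\lambda=\alpha'/\alpha$ belongs to $\Delta\mathbb Z$, and
$$
y-T\langle v,x\rangle-\lambda z=\varepsilon-\lambda\varepsilon' .
$$
With probability $1-o(1)$ we have $|\alpha|\ge n^{-1/2}$, $|g\alpha|\ge2/n$ and $|\alpha'|,|\varepsilon|,|\varepsilon'|\le\sqrt n$. These inequalities imply $E_v$.

Under $Q_0$, or under $\tilde Q_{v'}$ with $v'\ne v$, condition on all variables except $X$. Then $z$ is fixed, and $y-T\langle v,x\rangle$ is normal with standard deviation at least $T/4$. By unimodality, the sum of its density over any translate of $\ell\mathbb Z$ is at most $1/\ell+4/T$. On $E_v$ the period is $\ell=\Delta|z|\ge n^3$. The probability of $E_v$ is therefore at most $2n^2(n^{-3}+4/T)=o(1)$.

**Part (b).** The variables $(g,\alpha,\varepsilon')$ have the same law under $Q_v$ and $\tilde Q_v$. Condition on them, which fixes $z$. We may assume $|g|,|\alpha|\le n$, since the complementary event has probability at most $4^{-n}$.

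Let $\chi$ be the difference between the densities of $Hg\alpha'+\varepsilon$ in the discrete and continuous cases. Its Fourier transform satisfies $|\hat\chi(r)|\le2e^{-r^2/2}$. We have $\delta\le n^{-3}$, and $|Hgr|\delta\le1$ whenever $|r|\le n^{-6}$. Thus (S.10) gives
$$
|\hat\chi(r)|\le O\bigl(e^{-\pi^2/(2\delta^2)}\bigr)\le4^{-n}\qquad\text{for }|r|\le n^{-6}.
$$

Put $\chi_v(x,y)=\chi(y-T\langle v,x\rangle)$, and use the inner product of $L^2(N(0,I_n)\otimes dy)$. Plancherel's identity gives
$$
\langle\chi_v,\chi_{v'}\rangle=\frac1{2\pi}\int|\hat\chi(r)|^2e^{-r^2T^2\|v-v'\|^2/2}\,dr .
$$
This is at most $2$ when $v=v'$. When $v\ne v'$, the exponential factor is at most $e^{-n^2/32}$ for $|r|>n^{-6}$, so the inner product lies in $[0,4^{-n}]$.

Under both conditional laws, $|y|>n^3H$ has probability at most $4^{-n}$. Let $f_*$ be $f(\cdot,\cdot,z)$ restricted to $|y|\le n^3H$, and let $\sigma_v$ be the sign of $\langle f_*,\chi_v\rangle$. Then
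$$
\frac1{|V|}\sum_v|\langle f_*,\chi_v\rangle|
\le\|f_*\|\,\Bigl\|\frac1{|V|}\sum_v\sigma_v\chi_v\Bigr\|
\le\sqrt{2n^3H}\,\sqrt{2^{1-n}+4^{-n}} .
$$
Average over the conditioning and add the $O(4^{-n})$ truncation errors. Since $H\ge n^8$, the result is at most $H2^{-n/2}$. ∎

### S6. Proof of Theorem 2

Start from the mixtures in (3.3). By Theorem 4 and Proposition 2(b), every query $f$ satisfies
$$
\frac1{|V|}\sum_v|p_v^\circ f-p_0^\circ f|=O(H2^{-n/2}). \tag{S.11}
$$
We modify them in two steps so that Conditions 1–2 hold.

**Number of components.** Condition the mixing laws of $\tilde Q_v$ and $Q_0$ on $|\alpha|,|\alpha'|\le n$. This changes them by $O(4^{-n})$ in $L^1$. Each mixture is now supported on polynomially many families of types (F3) and (F4).

Replace every component by its approximation from Lemma 1(a). These approximations lie in a space of dimension $n^{O(1)}$. By Carathéodory's theorem, their average is a convex combination of $n^{O(1)}$ of them. The same combination of the corresponding Gaussians is a finite mixture $p_v^*$ with $\|p_v^*-p_v^\circ\|_1=O(4^{-n})$, for each $v\in V\cup\{0\}$. In particular, (S.11) holds for the $p_v^*$.

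**Condition numbers.** For $\kappa\ge1$, let $\mathcal T$ be the operator that multiplies a density by $\exp\{-\|(x,y,z)\|^2/(2\kappa)\}$ and then convolves it with $N(0,I/\kappa)$. It is a contraction in $L^1$, and its adjoint $\mathcal T^*$ maps queries to queries. It sends $N(0,\Sigma)$ to a positive multiple of
$$
N\bigl(0,\ (\Sigma^{-1}+I/\kappa)^{-1}+I/\kappa\bigr),
$$
whose covariance eigenvalues lie in $[1/\kappa,2\kappa]$.

If the eigenvalues of $\Sigma$ lie in $[1/K,K]$, then
$$
\|\mathcal TN(0,\Sigma)-N(0,\Sigma)\|_1\le \frac{dK}{2\kappa}+\sqrt{\frac{dK}{\kappa}}.
$$
The first term bounds the mass removed by the multiplication. The second bounds the effect of the convolution, because translating $N(0,\Sigma)$ by $\xi$ moves it by at most $\|\Sigma^{-1/2}\xi\|$ in $L^1$.

Take $\kappa=H^4$. Put $Z_v=p_v^*(\mathcal T^*1)$ and $p_v=\mathcal Tp_v^*/Z_v$. These are centered mixtures that satisfy Conditions 1–2. By (F4) and (3.3),
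$$
Z_v=1-O(1/n),\qquad\|p_v-\tilde Q_v\|_1=O(1/n),\qquad\|p_0-Q_0\|_1=O(1/n),
$$
and likewise $Z_0=1-O(1/n)$. Part (a) now follows from Proposition 2(a).

For part (b), observe that
$$
|p_vf-p_0f|\le\frac{|(p_v^*-p_0^*)(\mathcal T^*f)|+|(p_v^*-p_0^*)(\mathcal T^*1)|}{Z_v}.
$$
By (S.11), the average over $v\in V$ is $O(H2^{-n/2})$. This is at most $2^{-2d/5}$ for large $d$. ∎

### S7. Proofs of Theorem 1 and Proposition 1

Draw $v$ uniformly from $V$. Let the oracle for $p_v$ return $p_0f$ whenever that answer is valid, and $p_vf$ otherwise.

Fix the algorithm's randomness and run it with the answers $p_0f$. This determines at most $2^{d/6}$ queries and an output $\hat p$, all independent of $v$. By Theorem 2(b), Markov's inequality and a union bound, all these answers are valid for $p_v$, except with probability at most
$$
2^{d/6}\cdot2^{d/6}\cdot2^{-2d/5}=2^{-d/15}.
$$
Outside that event, the algorithm outputs $\hat p$.

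Fewer than 200 of the $p_v$ can be within total variation distance $0.99$ of $\hat p$. Indeed, suppose that $p_{v_1},\dots,p_{v_{200}}$ are. Taking densities with respect to a common dominating measure, Theorem 2(a) gives
$$
1\ \ge\ \int\max_i\min(\hat p,p_{v_i})\ \ge\ \sum_i\int\min(\hat p,p_{v_i})-\sum_{i<j}\int\min(p_{v_i},p_{v_j})\ \ge\ 2-o(1),
$$
a contradiction. The success probability, averaged over $v$ and the algorithm's randomness, is therefore at most $2^{-d/15}+200/|V|$. Some fixed $v$ satisfies the same bound, which proves Theorem 1.

For Proposition 1, the Bayes risk is $\frac12\int\min(p_v,p_0)=o(1)$. A query on labeled observations has expectation $\frac12p_vf(\cdot,1)+\frac12p_0f(\cdot,2)$. Answer with $p_0$ in place of $p_v$ whenever this is valid. As above, with probability $1-o(1)$ the output equals a classifier $\hat c$ that is independent of $v$. Its risk is
$$
\tfrac12+\tfrac12\{p_v(\hat c=2)-p_0(\hat c=2)\}.
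$$
Applying Theorem 2(b) and Markov's inequality to the indicator of $\{\hat c=2\}$ completes the proof. ∎
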